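\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\muc}{\mu_{\mathrm{collision}}}

\title{A Short Analysis for the Multi-Player Multi-Armed Bandit\\ with an Unknown Collision Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacchiano, Bartlett and Jordan proved that cooperating players in a multi-armed bandit can achieve regret logarithmic in the horizon and linear in the inverse gap, even when collisions are unannounced and pay an unknown mean reward. We give a short, self-contained proof of their theorem, which also saves a factor of the number of arms. It rests on two observations. First, a player can listen while she explores, so messages can follow a fixed timetable. Second, a collision costs the sender as much as it costs the receiver, so the sender can stop colliding as soon as her own loss is large enough to be noticed. The players never need to agree on an estimate of the collision reward.
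\end{abstract}

\section{Introduction}

There are $K$ arms and $M$ players, where $1\le M<K$. The arms have unknown means $\mu_1,\dots,\mu_K$, which an unknown permutation $\sigma$ sorts as $\mu_{\sigma_1}\ge\dots\ge\mu_{\sigma_K}$. In round $t$, player $p$ pulls an arm $i_t^p$ and observes only her own reward $Y_t^p$. Given the earlier rounds and the current pulls, this reward has mean
\[
\nu_t^p=\begin{cases}\mu_{i_t^p}&\text{if no other player pulls arm $i_t^p$ in round $t$,}\\ \muc&\text{otherwise,}\end{cases}
\]
where $\muc\le\mu_{\sigma_K}$ is also unknown. The pseudo-regret is\footnote{The formula displayed by \citet{pbj} has $\mu_{i_t^p}$ in place of $\nu_t^p$, while their analysis charges for collisions. Since $\nu_t^p\le\mu_{i_t^p}$, our bound covers both readings.}
\[
\mathcal R_T=\sum_{t=1}^T\Big(\sum_{i=1}^M\mu_{\sigma_i}-\sum_{p=1}^M\nu_t^p\Big).
\]

\begin{assumption}\label{as:bounded}
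All rewards, with or without a collision, lie in $[0,1]$.
\end{assumption}

Write $\Delta=\mu_{\sigma_M}-\mu_{\sigma_{M+1}}$ for the gap, and suppose that it is positive.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$. There is a deterministic strategy, depending only on $K$, $M$ and $\delta$, such that with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
\mathcal R_T\le 6720\,\frac{M(K-M)K}{\Delta}\left\lceil\log\frac{2K^2\min\{T,\ \log_2(28/\Delta)\}}{\delta}\right\rceil .
\]
\end{theorem}

Take $\delta=\min(1/T,K/81)$. Then $\delta\ge1/(41T)$, so the logarithm is at most $\log(82K^2T^2)$. Hence, with probability at least $1-\min(1/T,K/81)$,
\[
\mathcal R_T=\mathcal O\left(\frac{M(K-M)K\log(KT)}{\Delta}\right).
\]
This implies the main theorem of \citet{pbj}, whose bound at the same confidence is $\widetilde{\mathcal O}\big(M(K-M)K^2\log(T)/\Delta+\mathbf{poly}(\log T,K,M)\big)$, where $\widetilde{\mathcal O}$ hides logarithms of $K$ and $M$. Theorem~\ref{thm:main} also contains the anytime version of their result.

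\section{Previous Work}

When collisions are announced, a deliberate collision transmits a bit. \citet{bp} combined this idea with successive accepts and rejects \citep{bwv}, a method that \citet{lm} also applied to multi-player bandits. In the algorithm of \citet{wang}, one leader makes all decisions from her own samples. \citet{survey} survey the area.

When collisions are unannounced, a bit has to be repeated, and the number of repetitions depends on how much a collision lowers the reward. \citet{bp} and \citet{shi} compute this number from a known lower bound on $\mu_{\sigma_K}$, with collisions paying zero. \citet{shishen} allow random collision rewards, and their main result assumes known bounds separating the collision means from the arm means. \citet{huang} need no such bounds. Their players first agree on a good arm and a lower bound on its mean, using the fact that a positive reward rules out a collision. Their leading regret term is sharper than ours, but it requires collisions to pay zero. If collisions have no effect at all on the feedback, the rate $\log(T)/\Delta$ is unattainable \citep{ls}.

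The closest work is that of \citet{pbj}, and theirs is the only earlier proof we know of for an unknown $\muc$. Their players first estimate $\mu_{\sigma_1}-\muc$ and agree on a test length. Each player then waits for a graph of overlapping confidence intervals to disconnect. These random times are aligned by rounding to powers of nine, a partition of the arms is decoded using estimated thresholds, and the procedure recurses. Our proof needs no preliminary estimation stage, connectivity graph, alignment of random times or recursion over gaps.

We keep their way of signalling: player 1 sits on her empirically best arm while the others go on rotating and watch for a drop in reward. Our outer loop, in which a leader announces accepted and rejected arms after phases of geometrically growing length, is the standard one \citep{shi,shishen,huang}. What we add is the rule that tells player 1 when to stop colliding, which lets a bit occupy a slot whose length does not depend on $\muc$. A related idea appears in the work of \citet{gan} on adversarial rewards with collisions paying zero. There, communication delays are measured in reward instead of time, and a coordinator counts her own positive rewards to infer that the others have been informed.

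\section{Assumptions and Notation}

\begin{assumption}[Shared knowledge]
The players share the arm labels and the clock. Each knows $K$, $M$ and her own index.
\end{assumption}

The main algorithm of \citet{pbj} uses the same knowledge. As in Assumption~\ref{as:bounded}, it applies the same confidence intervals to collision rewards as to the arms.

Call $\sigma_1,\dots,\sigma_M$ the \emph{good} arms and the others \emph{bad}. The regret of every round is nonnegative, because moving the colliding players to distinct free arms cannot lower their mean rewards.

\paragraph{Round Robin Schedule.} The algorithm keeps a set $U$ of $k=|U|$ \emph{undecided} arms, shared by the \emph{active} players $1,\dots,m$. Every other player has \emph{settled} on one arm, which she pulls forever. Number the arms of $U$ from $0$ to $k-1$ in order of their labels. A \emph{cycle} consists of $k$ rounds, and under Round Robin an active player $p$ pulls arm number $(p+\ell)\bmod k$ in its $\ell$-th round. She thus pulls each arm of $U$ once per cycle, and for $m\le k$ no two active players meet.

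\paragraph{Phases and Blocks.} In phase $r=1,2,\dots$ we set
\[
\eps=2^{-r},\qquad L_r=\lceil\log(2K^2r/\delta)\rceil,\qquad n=L_r/\eps^2 .
\]
A \emph{block} consists of $n$ cycles, and the phase consists of $2k+1$ blocks. We call the phase \emph{sound} if the following hold at its start:
\begin{enumerate}
\item[(a)] the active players begin it together, with the same $U$ and $m$, and $1\le m<k$;
\item[(b)] $U$ contains exactly $m$ good arms, and players $m+1,\dots,M$ are settled on the other good arms, one on each;
\item[(c)] the means of any two arms of $U$ differ by at most $28\eps$.
\end{enumerate}

\paragraph{The Good Event $\mathcal E_r$.} Our only outside tool is the maximal Hoeffding--Azuma inequality \citep{hoeffding,azuma}. If $X_1,\dots,X_n\in[0,1]$ are adapted to a filtration $(\mathcal F_u)$ and $S_s=\sum_{u\le s}(X_u-\mathbb E[X_u\mid\mathcal F_{u-1}])$, then $\mathbb P(\max_{s\le n}|S_s|>n\eps)\le2e^{-2n\eps^2}$.\footnote{By Hoeffding's lemma, $\exp(\pm4\eps S_s-2s\eps^2)$ are supermartingales. Apply Ville's inequality to each.}

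In a sound phase $r$, fix a block, an active player $p$ and a position $\ell\in[k]$. Let $t_u$ be the $\ell$-th round of the $u$-th cycle of that block. We define $\mathcal E_r$ as the event that, for all $(2k+1)mk\le2K^3$ such choices,
\begin{equation}\label{eq:good}
\Big|\frac1n\sum_{u=1}^s\big(Y_{t_u}^p-\nu_{t_u}^p\big)\Big|\le\eps\qquad\text{for all } s\le n.
\end{equation}
The rounds $t_u$ are fixed when the phase starts. Apply the inequality with $\mathcal F_{u-1}$ the history before round $t_u$, and take a union bound. Given any history that makes phase $r$ sound, $\mathcal E_r$ fails with probability at most
\begin{equation}\label{eq:prob}
4K^3e^{-2L_r}\le\frac{\delta^2}{Kr^2}\le\frac{\delta}{2r^2}.
\end{equation}

\section{Algorithm Overview and Analysis}

In each phase, player 1 decides which arms are clearly good or clearly bad, and tells the others at a rate of one bit per block. The \emph{listeners} $2,\dots,m$ follow Round Robin throughout. By (c), this costs about $n\eps$ per block, ignoring factors of $K$ and $M$, and we can afford that much.

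The difficulty is to send a bit at the same price. Suppose that player 1 sits for $\tau$ cycles on an arm whose mean exceeds $\muc$ by $g$. Each listener then loses $\tau g$. This loss must be at least of order $n\eps$ to stand out from the noise, and at most of order $n\eps$ to be affordable. Since $g$ may be anywhere between about $\eps$ and $1$, no fixed $\tau$ works. However, the listeners do not need to know $\tau$. Player 1 loses the same amount $\tau g$ in her collisions with any one listener, so she can measure it as she goes and stop at the right moment.

\paragraph{The algorithm.} Start with $U=[K]$ and $m=M$. In phase $r=1,2,\dots$, while $m\ge1$, do the following.
\begin{enumerate}
\item \textbf{Estimate.} In the first block, all active players follow Round Robin. Player $p$ records her average reward $\hmu_i^p$ from each arm $i\in U$ in this block.

\item \textbf{Decide.} Player 1 ranks $U$ by decreasing $\hmu_i^1$, breaking ties by label. Let $j$ be the first arm, and let $x\ge y$ be the estimates of rank $m$ and $m+1$. She accepts the arms of $A$ and rejects those of $B$, where
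\[
A=\{i\in U:\hmu_i^1>y+6\eps\},\qquad B=\{i\in U:\hmu_i^1<x-6\eps\}.
\]

\item \textbf{Announce.} The other $2k$ blocks carry the bits $\mathbf 1\{i\in A\}$ and $\mathbf 1\{i\in B\}$ for $i\in U$, in a fixed order.
\begin{itemize}
\item If the bit is $0$, or if there are no listeners, player 1 follows Round Robin.
\item Otherwise she \emph{jams}: from the start of the block she pulls $j$ in every round. Let $Z_u$ be her reward in the round of cycle $u$ in which player 2 is scheduled on $j$, and let
\[
W_s=\frac1n\sum_{u=1}^s\big(\hmu_j^1-Z_u\big),\qquad W_0=0.
\]
She returns to Round Robin after the first cycle $s$ with $W_s>6\eps$. If there is no such cycle, she jams for the whole block.
\item Listener $p$ follows Round Robin. She reads $1$ if her average reward from some arm $i\in U$ in this block is below $\hmu_i^p-2\eps$, and reads $0$ otherwise.
\end{itemize}

\item \textbf{Update.} Players $m-|A|+1,\dots,m$ settle on the arms of $A$, in order of label. Then $U\leftarrow U\setminus(A\cup B)$ and $m\leftarrow m-|A|$.
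\end{enumerate}
Each listener performs the update with the sets she has read. If a misreading ever leaves a player's instructions undefined, she pulls arm 1 from then on.

\medskip
\emph{In the four lemmas below, phase $r$ is sound and $\mathcal E_r$ holds.} The first block has no collisions, so \eqref{eq:good} gives
\begin{equation}\label{eq:est}
|\hmu_i^p-\mu_i|\le\eps\qquad\text{for all } i\in U\text{ and } p\le m .
\end{equation}
We write $g=\mu_j-\muc\in[0,1]$.

\subsection{Player 1's Stopping Rule}

\begin{lemma}[Size of a Jam]\label{lem:jam}
If a jam lasts $\tau$ cycles, then $4\eps<\tau g/n\le9\eps$.
\end{lemma}

\begin{proof}
The rewards $Z_1,\dots,Z_\tau$ come from collisions at one fixed position of the cycle. So for $0\le s\le\tau$, by \eqref{eq:est} and \eqref{eq:good},
\[
\Big|W_s-\frac{sg}{n}\Big|\le\frac sn\,|\hmu_j^1-\mu_j|+\Big|\frac1n\sum_{u=1}^s(Z_u-\muc)\Big|\le2\eps .
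\]
Since $W_{\tau-1}\le6\eps$ and $g/n\le1/n\le\eps$, we get $\tau g/n\le9\eps$.

If $W_\tau>6\eps$, the same display gives $\tau g/n>4\eps$. Otherwise $\tau=n$. A $1$ is being sent, so $A\cup B$ is nonempty, and hence $\hmu_j^1-\hmu_i^1>6\eps$ for some $i\in U$. As $\muc\le\mu_i$, we conclude from \eqref{eq:est} that $\tau g/n=g\ge\mu_j-\mu_i>4\eps$.
\end{proof}

\subsection{The Listening Players}

\begin{lemma}[Message Recovery]\label{lem:read}
Every listener reads every bit correctly.
\end{lemma}

\begin{proof}
If the bit is $0$, the block has no collisions. By \eqref{eq:good} and \eqref{eq:est}, listener $p$'s average from each arm $i$ is at least $\mu_i-\eps\ge\hmu_i^p-2\eps$, so she reads $0$.

If the bit is $1$, exactly $\tau$ of her $n$ pulls of $j$ collide. By \eqref{eq:good} and Lemma~\ref{lem:jam}, her average from $j$ is at most $\mu_j-\tau g/n+\eps<\mu_j-3\eps\le\hmu_j^p-2\eps$, so she reads $1$.
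\end{proof}

\begin{lemma}[Next Phase]\label{lem:next}
At the end of phase $r$, either all players are settled on distinct good arms, or phase $r+1$ is sound.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:read}, all active players make the same update. By \eqref{eq:est}, an arm of $A$ has a strictly larger mean than $k-m$ other arms of $U$. It is therefore good, since $U$ has only $k-m$ bad arms. Likewise, an arm of $B$ has a strictly smaller mean than $m$ other arms of $U$, so it is bad. Thus (b) is preserved.

If $x-y>6\eps$, then $|A|=m$ and everyone settles. Otherwise $A$ contains only arms of rank less than $m$, and $B$ only arms of rank greater than $m+1$. Then $|A|<m$ and $|B|<k-m$, which preserves (a). The estimates of the remaining arms lie in $[x-6\eps,\,y+6\eps]$, an interval of length at most $12\eps$. Their means differ by at most $14\eps=28\cdot2^{-(r+1)}$, which is (c) for phase $r+1$.
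\end{proof}

\subsection{Bounding the Regret}

\begin{lemma}[Regret of a Block]\label{lem:block}
Each block has regret at most $48M(K-M)\,n\eps$.
\end{lemma}

\begin{proof}
Let $G$ be the set of the $m$ good arms in $U$. The settled players collect the means of the other good arms. So by (c), a Round Robin cycle has regret
\[
k\sum_{i\in G}\mu_i-m\sum_{i\in U}\mu_i=\sum_{i\in G}\ \sum_{i'\in U\setminus G}(\mu_i-\mu_{i'})\le28\,m(k-m)\,\eps .
\]
A jammed cycle differs in two ways. Player 1 pulls $j$ in place of each of the $k-1$ other arms $i$, which costs $\mu_i-\mu_j\le2\eps$ each time, by \eqref{eq:est} and the choice of $j$. There are also $m-1$ collisions on $j$, each between two players and so costing a further $2g$. By Lemma~\ref{lem:jam}, a jam of $\tau\le n$ cycles therefore adds at most
\[
2(k-1)\tau\eps+2(m-1)\tau g\le\big(2(k-1)+18(m-1)\big)n\eps\le20\,m(k-m)\,n\eps ,
\]
where we used $m-1\le k-1\le m(k-m)$. Finally, $m\le M$ and $k-m\le K-M$ by (b).
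\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Phase 1 is sound. By \eqref{eq:prob}, the probability that $\mathcal E_r$ fails in some sound phase $r$ is at most $\sum_{r\ge1}\delta/(2r^2)<\delta$. Suppose that this does not happen. By Lemma~\ref{lem:next} and induction, every phase that starts is sound, and there is no regret after the last one.

Fix $T$, and let $R\le T$ be the last phase to start by round $T$. In that phase $U$ contains both a good and a bad arm, so (c) gives $2^R\le28/\Delta$. Phase $r$ has at most $2K+1\le5K/2$ blocks, and $n\eps=2^rL_r$. Since no round has negative regret, Lemma~\ref{lem:block} gives
\[
\mathcal R_T\le120\,M(K-M)K\sum_{r=1}^R2^rL_r\le240\,M(K-M)K\,2^RL_R\le6720\,\frac{M(K-M)K}{\Delta}\,L_R .
\]
Substituting $R\le\min\{T,\log_2(28/\Delta)\}$ into $L_R$ completes the proof.
\end{proof}

\section{Conclusion}

An unknown collision reward can be handled inside an ordinary accept-and-reject algorithm by one stopping rule: the sender collides until her own loss exceeds a fixed multiple of the noise. This recovers the theorem of \citet{pbj} with one factor of $K$ fewer and no additive term. We have not optimized the constant, and we do not claim that the dependence on $K$ and $M$ is optimal. It would be interesting to know whether an equally short argument can reach the leading term $\sum_{i>M}\log(T)/(\mu_{\sigma_M}-\mu_{\sigma_i})$ that \citet{huang} obtain when collisions pay zero.

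\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Boursier and Perchet(2019)]{bp}
E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019. arXiv:1809.08151.

\bibitem[Boursier and Perchet(2024)]{survey}
E.~Boursier and V.~Perchet. A survey on multi-player bandits. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2211.16275.

\bibitem[Bubeck et~al.(2013)]{bwv}
S.~Bubeck, T.~Wang, and N.~Viswanathan. Multiple identifications in multi-armed bandits. In \emph{ICML}, 2013. arXiv:1205.3181.

\bibitem[Gan(2026)]{gan}
C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

\bibitem[Hoeffding(1963)]{hoeffding}
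W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Huang et~al.(2022)]{huang}
W.~Huang, R.~Combes, and C.~Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. In \emph{COLT}, 2022. arXiv:2103.13059.

\bibitem[Liu and Sellke(2022)]{ls}
A.~Liu and M.~Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. In \emph{COLT}, 2022. arXiv:2202.09653.

\bibitem[Lugosi and Mehrabian(2022)]{lm}
G.~Lugosi and A.~Mehrabian. Multiplayer bandits without observing collision information. \emph{Mathematics of Operations Research}, 47(2):1247--1265, 2022.

\bibitem[Pacchiano et~al.(2023)]{pbj}
A.~Pacchiano, P.~Bartlett, and M.~Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. In \emph{ALT}, PMLR 201:1166--1215, 2023. arXiv:2111.04873.

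\bibitem[Shi and Shen(2021)]{shishen}
C.~Shi and C.~Shen. Multi-player multi-armed bandits with collision-dependent reward distributions. \emph{IEEE Transactions on Signal Processing}, 69, 2021. arXiv:2106.13669.

\bibitem[Shi et~al.(2020)]{shi}
C.~Shi, W.~Xiong, C.~Shen, and J.~Yang. Decentralized multi-player multi-armed bandits with no collision information. In \emph{AISTATS}, 2020. arXiv:2003.00162.

\bibitem[Wang et~al.(2020)]{wang}
P.-A. Wang, A.~Proutiere, K.~Ariu, Y.~Jedra, and A.~Russo. Optimal algorithms for multiplayer multi-armed bandits. In \emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
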